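# A Direct Proof of Polynomial-Time Inference of Linear Monadic Logic Programs

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The inference of linear monadic logic programs from examples and membership queries was introduced by Y. Sakakibara [11], who carried Angluin's method for finite automata [2] over to trees. His main result is that his algorithm identifies the unknown predicate in the limit from a sufficient set of examples, and that the total time spent revising conjectures is polynomial in $m$ and $n$. Here $m$ is the size of the largest counter-example and $n$ is the number of states of the minimum tree automaton for the predicate. The time bound is for a fixed alphabet, with trees represented with shared subtrees.

The classical argument [2], which the recent formal verification [10] also follows, shows that a conjecture agrees with its whole matrix of observations and is the unique smallest automaton that does so. Later arguments, for words [7] and for trees [6], avoid minimality. They show that inserting a counter-example destroys closedness or consistency, and that the ensuing repair makes progress.

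We give a proof, for the unchanged algorithm, that needs neither step. It rests on one lemma, proved by one induction directly on the clauses: *a conjecture can be wrong about a tree only if some subtree reaches a state of the unknown automaton that no stored tree reaches.* Storing the subtrees of a counter-example is therefore already progress, and can happen at most $n$ times. The agreement theorem (Theorem 2 of [11]) is no longer needed, but we derive it too.

## 2. Tree automata and linear monadic programs

Fix a finite ranked alphabet $\Gamma$ with at least one constant and with maximum arity $r$. Write $\Gamma_k$ for its symbols of arity $k$. The *size* of a tree is its number of nodes. A *context* is a tree with exactly one leaf labeled by a new symbol $\square$. For a context $e$, the result of putting a tree or context $t$ in place of $\square$ is written $e\cdot t$.

**Definition** A *tree automaton* $T_A=(Q,\Gamma,\delta,F)$ has a finite set $Q$ of states, final states $F\subseteq Q$, and maps $\delta_k:\Gamma_k\times Q^k\to Q$. The *state of a tree* is given by $\delta(f(t_1,\dots,t_k))=\delta_k(f,\delta(t_1),\dots,\delta(t_k))$. The automaton accepts $L(T_A)=\{t:\delta(t)\in F\}$.

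**Definition** ([9]) A *linear monadic logic program* is a finite set of definite clauses with unary predicates, in which the argument of each atom is either a variable or a symbol of $\Gamma$ applied to distinct variables.

A ground atom *holds* if it belongs to the least Herbrand model of the program. By [5], this model is the union of the increasing sets $I_j$, where $I_0=\emptyset$ and $I_{j+1}$ consists of the heads of the ground clause instances with body in $I_j$. In particular, an atom holds iff it is the head of a ground instance whose body holds. The *denotation* of a predicate $P$ is $\{t:P(t)\text{ holds}\}$.

The following known fact serves only to ensure that $n$ exists. We include a proof for completeness.

**Proposition 1** ([9]) The denotation of a predicate $P$ in a linear monadic logic program is accepted by a tree automaton.

*Proof.* Put $\tau_j(t)=\{A:A(t)\in I_j\}$ and $\tau(t)=\bigcup_j\tau_j(t)$. We show by induction on $j$ that

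$$\tau_j(t_i)\subseteq\tau(t_i')\text{ for all }i\quad\Longrightarrow\quad\tau_j(f(t_1,\dots,t_k))\subseteq\tau(f(t_1',\dots,t_k')).$$

The case $j=0$ is trivial. For $j+1$, take a clause and a ground substitution $\sigma$ giving the head $A(f(t_1,\dots,t_k))$ and a body in $I_j$. Alter $\sigma$ on the head variables to obtain $\sigma'$ giving the head $A(f(t_1',\dots,t_k'))$.

Every variable $y$ satisfies $\tau_j(\sigma y)\subseteq\tau(\sigma'y)$. For an altered variable, this follows from the premise if the head contains $f$, and from the induction hypothesis if the head is $A(y)$. By the induction hypothesis, the inclusion extends to terms $g(y_1,\dots,y_l)$. So the body holds under $\sigma'$, and hence so does the head.

Thus $\tau(f(t_1,\dots,t_k))$ depends only on $f$ and the $\tau(t_i)$. Take the values of $\tau$ as states, and those containing $P$ as final states. ∎

## 3. The program of a characterization matrix

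**Definition** ([11]) Let $S$ be a finite set of trees and $E$ a finite set of contexts containing $\square$. Put

$$S^+=S\cup\{f(s_1,\dots,s_k): k\ge0,\ f\in\Gamma_k,\ s_1,\dots,s_k\in S\}.$$

This is the set $S\cup X(S)$ of [11]. A *step* is a context $f(s_1,\dots,\square,\dots,s_k)$ whose arguments other than $\square$ lie in $S$.

A *predicate characterization matrix* $(S,E,M)$ records, for each $s\in S^+$ and $e\in E$, a bit $D(e\cdot s)$ that depends only on the tree $e\cdot s$. The function $e\mapsto D(e\cdot s)$ is called $\mathrm{row}(s)$. The matrix is

- *closed* if every tree in $S^+$ has the row of some tree in $S$;
- *consistent* if $\mathrm{row}(s)=\mathrm{row}(s')$ implies $\mathrm{row}(c\cdot s)=\mathrm{row}(c\cdot s')$, for all $s,s'\in S$ and all steps $c$.

For a closed, consistent matrix, the linear monadic program $\mathrm{LMLP}_M$ consists of the clauses

$$R_{\mathrm{row}(f(s_1,\dots,s_k))}(f(x_1,\dots,x_k))\leftarrow R_{\mathrm{row}(s_1)}(x_1),\dots,R_{\mathrm{row}(s_k)}(x_k)\qquad(k\ge0,\ f\in\Gamma_k,\ s_i\in S),$$

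$$P(x)\leftarrow R_{\mathrm{row}(s)}(x)\qquad(s\in S,\ D(s)=1).$$

Say that $T_A$ *fits* the matrix if, for every recorded tree $w$, it accepts $w$ iff $D(w)=1$. Given such a $T_A$, we extend rows to all trees by letting $\mathrm{row}(t)(e)=1$ iff $e\cdot t\in L(T_A)$. Since $\delta(e\cdot t)$ is computed from $e$ and $\delta(t)$ alone,

$$\text{trees with the same state have the same row.}\tag{$*$}$$

Write $\delta(S)=\{\delta(s):s\in S\}$.

**Lemma 2** Let $T_A$ fit a closed, consistent matrix $(S,E,M)$. If every proper subtree of $t$ has its state in $\delta(S)$, then in $\mathrm{LMLP}_M$:

(a) $R_q(t)$ holds iff $q=\mathrm{row}(t)$;

(b) $P(t)$ holds iff $t\in L(T_A)$.

*Proof.* We use induction on $t=f(t_1,\dots,t_k)$, where $k\ge0$. Choose $u_i\in S$ with $\delta(u_i)=\delta(t_i)$, and put $u=f(u_1,\dots,u_k)\in S^+$. Then $\delta(u)=\delta(t)$, so $(*)$ gives $\mathrm{row}(u_i)=\mathrm{row}(t_i)$ and $\mathrm{row}(u)=\mathrm{row}(t)$.

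(a) By the induction hypothesis, the body of the clause given by $f,s_1,\dots,s_k$ holds at $(t_1,\dots,t_k)$ iff $\mathrm{row}(s_i)=\mathrm{row}(u_i)$ for all $i$. There is such a clause: take $s_i=u_i$. Every such clause yields $R_{\mathrm{row}(u)}(t)$, because by consistency we can replace the $s_i$ by the $u_i$, one at a time, without changing $\mathrm{row}(f(s_1,\dots,s_k))$.

(b) By (a), $P(t)$ holds iff some $s\in S$ has $\mathrm{row}(s)=\mathrm{row}(t)$ and $D(s)=1$. Closedness, applied to $u$, supplies an $s\in S$ with this row. For any such $s$, the column $\square$ shows that $D(s)=1$ iff $t\in L(T_A)$. ∎

This lemma is all that Section 4 uses. The agreement theorem follows from it by Angluin's induction on columns [2].

**Theorem 3** (Theorem 2 of [11]) Let $(S,E,M)$ be closed and consistent. Assume that $S$ contains all subtrees of its members, and that each $e\ne\square$ in $E$ equals $e'\cdot c$ for some $e'\in E$ and some step $c$. Then, for all $s\in S^+$ and $e\in E$, the atom $P(e\cdot s)$ holds in $\mathrm{LMLP}_M$ iff $D(e\cdot s)=1$.

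*Proof.* Some automaton fits the matrix: take one state for each subtree of a recorded tree, and one for all other trees. Lemma 2 then applies to every $s\in S^+$, and (b) settles the case $e=\square$.

For $e=e'\cdot c$, use induction on the depth of $\square$. Choose $s'\in S$ with the row of $s$. By (a), $s$ and $s'$ satisfy the same predicates $R_q$. So do $e\cdot s$ and $e\cdot s'$, since the $R$-predicates of a tree are determined by its root symbol and the $R$-predicates of its immediate subtrees. As $c\cdot s'\in S^+$, we get

$$P(e\cdot s)\iff P(e'\cdot(c\cdot s'))\iff D(e'\cdot(c\cdot s'))=1\iff D(e\cdot s)=1.\qquad∎$$

## 4. The inference algorithm and its analysis

Let $L$ be the denotation of $P$ in an unknown linear monadic logic program. The algorithm of [11] is as follows.

**Input:** An oracle EX, which presents trees labeled according to their membership in $L$, and an oracle MEMBER, which decides membership in $L$.

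**Output:** An infinite sequence of conjectured programs.

**Procedure:** (After each addition to $S$ or $E$, the missing entries are obtained from MEMBER.)

```
S := ∅;  E := {□};  LMLP := ∅;  Examples := ∅;
do forever
    add the next example from EX to Examples;
    while LMLP is wrong about some tree t in Examples
        (A) add t and all its subtrees to S;
        repeat
            (B) if the matrix is not consistent, choose s, s' in S with
                equal rows, e in E and a step c such that
                D(e·c·s) ≠ D(e·c·s'), and add e·c to E;
            (C) if the matrix is not closed, add to S a tree of S⁺
                whose row is not the row of any tree in S;
        until the matrix is closed and consistent;
        LMLP := LMLP_M;
    output LMLP.
```

The trees $t$ chosen in (A) are the *counter-examples*. We call EX *sufficient* if every incorrect conjecture is contradicted by some example that EX presents at some time. An oracle that presents every tree is sufficient.

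The time of the while loop means the time spent in its body. Its test is run on an endless stream of examples, so the total cost of the tests has no finite bound. Trees are stored, and passed to MEMBER, as acyclic graphs with shared subtrees, as is customary (see [8]). The remark after the proof shows that this convention cannot be dropped.

**Theorem 4** Let $n$ be the number of states of the minimum tree automaton for $L$, and let $m$ be the maximum size of a counter-example. The following statements hold whatever choices the algorithm makes.

**(Correctness)** The conjecture changes at most $n$ times, and the last conjecture agrees with all examples. If EX is sufficient, the denotation of $P$ in the last conjecture is $L$.

**(Time complexity)** For fixed $\Gamma$, with subtrees shared, the total time spent in the body of the while loop is polynomial in $m$ and $n$.

*Proof.* Let $T_A$ be the minimum automaton for $L$. It fits every matrix of the run. The sets $S$ and $E$ only grow, and each step has the following effect.

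- *Step (A) enlarges $\delta(S)$.* The first time, $S$ is empty. At any later time, LMLP is the program of the current closed, consistent matrix and is wrong about $t$. By Lemma 2(b), some subtree of $t$ has its state outside $\delta(S)$.
- *Step (C) enlarges $\delta(S)$.* The added tree has a new row, and hence a new state by $(*)$.
- *Step (B) increases the number of distinct rows among all trees*, since the new column separates $s$ from $s'$. By $(*)$, this number lies between $1$ and $n$.

So (A) and (C) together make at most $n$ additions, and (B) makes at most $n-1$. A pass of the repeat loop that adds nothing ends that loop, which happens at most once for each execution of (A). Hence the whole run has at most $2n-1$ passes.

It follows that every example is read and that LMLP changes at most $n$ times. Its last value agrees with every example, since otherwise (A) would be executed again. If EX is sufficient, this value is therefore correct.

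For the time bound, (A) adds at most $m$ trees and (C) adds one. Hence

$$|S|\le mn,\qquad |S^+|\le mn+|\Gamma|(mn)^r,\qquad |E|\le n.$$

By the form of (A) and (C), each tree in $S^+$ can be stored as one node with pointers to members of $S$. Each column is a path of at most $n$ nodes with side pointers into $S$, since (B) lengthens an existing path by one node. So each query has at most $mn+n$ nodes, and stored trees can be compared in polynomial time by identifying equal nodes from the leaves upward.

Filling the matrix, testing it, finding the witnesses for (B) and (C), and writing $\mathrm{LMLP}_M$ are direct searches over symbols, argument positions, columns and tuples of at most $r+1$ members of $S$. Each takes polynomial time and is done $O(n)$ times. ∎

**Remark** If trees are written out in full, the time bound is false for this algorithm. Take constants $a,b$, a unary $g$ and a binary $f$. Take states $z_0,\dots,z_{N+1},p_1,\dots,p_N$, put $p_0=z_0$, and make $p_0,\dots,p_N$ final. The transitions are

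$$a\to p_1,\qquad f(p_i,p_i)\to p_{i+1}\ \ (1\le i<N),\qquad g(p_i)\to p_{i-1},\quad g(z_i)\to z_{i-1}\ \ (i\ge1),$$

and all others lead to $z_{N+1}$. Present the positive example $g^{N+1}(b)$ first, which puts every $z_i$ in $\delta(S)$.

When the repeat loop ends, let $g^j(\square)$ be the longest column of that form. The shorter ones are columns too, by the form of (B). Contexts with an $f$ above $\square$ do not separate the $z_i$. So if $j<N$, then $z_{j+1}$ and $z_{j+2}$ have equal rows while their $g$-successors do not, contrary to consistency. Hence $g^0(\square),\dots,g^N(\square)$ are columns.

On these columns $p_i$ has exactly $i+1$ ones and each $z_i$ has at most one. Closedness therefore forces $p_1,\dots,p_N$ into $\delta(S)$ in turn. By Lemma 2 the conjecture is now correct, so $m=N+2$ and $n\le2N+2$. Yet a tree of state $p_N$ has been queried, and by induction on trees every tree of state $p_i$, $i\ge1$, has at least $2^{i-1}$ leaves.

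## 5. Concluding remarks

The algorithm and its guarantees are Sakakibara's [11], and the matrix method is Angluin's [2]. The present proof compares with earlier work as follows.

(1) Unlike the argument of [2], the proof of Theorem 4 uses neither agreement with the whole matrix nor minimality or uniqueness of the conjecture. Lemma 2 assumes no closure of $S$ under subtrees or of $E$ under prefixes. The conjecture is never translated into an automaton.

(2) The closest proof we know is that of van Heerdt, Kappé, Rot, Sammartino and Silva [6]. Their Theorem 5.8 already measures progress by subobjects and quotients of the unknown state space, and our two counts are the concrete form of that idea. Lemma 2(b) is close in content to their Theorem 4.8. They prove that theorem by enlarging the table, constructing a second conjecture and giving a homomorphism between the two, and they conclude that a counter-example creates a defect. Proposition 4.4 of [7] also proceeds through a defect. The simplification here is to compare a tree with stored trees *of the same unknown state*. Only one matrix is then involved, and a counter-example is counted in the same way as a closedness repair.

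(3) The principle that membership queries suffice once the examples exercise the whole unknown automaton is due to Angluin [1] for words and to Besombes and Marion [3] for trees. Lemma 2 is a local version of it: the conjecture is already correct on the part of the automaton that $S$ has reached.

(4) Other learners, such as that of Drewes and Högberg [4], keep smaller tables by analyzing a counter-example before storing anything. Their proofs concern those modified algorithms, whereas Theorem 4 concerns the original one.
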